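# Sample Size Windows for AIC, BIC, and RMSEA in Factor Analysis with Model Error and Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a factor model holds only approximately, AIC and BIC eventually prefer the best fitting candidate, however many factors it has. We determine when they recover the major factors instead. We consider maximum likelihood estimation with free nonnegative unique variances, Heywood cases included, and allow the number of variables $P$ to be comparable to the sample size $N$. First, for populations with communalities bounded away from one and well-conditioned residual covariances, we prove a finite sample bound, with a constant free of $P$, on the sampling error of discrepancy differences. It holds simultaneously for all common factor structural equation models with free unique variances. Second, suppose that model error is spread evenly over the variables and that the exploratory candidates have $o(P)$ factors. We show that each superfluous factor then lowers the discrepancy by an explicit constant, which can exceed the value implied by the largest residual eigenvalue. For possibly non-normal data generated from independent components, with $\lim P/N<1$, this gives sharp conditions under which AIC, BIC, and the RMSEA recover the major factors. Under Gaussian minor factors or adventitious error, minimizing the RMSEA overfactors whenever the variance of the residual sample eigenvalues has a limit in $(0,1/2]$.

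**Key words:** factor analysis, structural equation modeling, model error, information criteria, root-mean-square error of approximation, random matrices.

## 1. Introduction

Factor analysts rarely believe that a few factors reproduce a population covariance matrix exactly. The usual view is that some major factors operate together with many minor influences (Tucker, Koopman, & Linn, 1969) or with adventitious error (Wu & Browne, 2015). The purpose of model selection is then to find the major factors. Yet the selected model tends to grow with the sample size (Cudeck & Henly, 1991), and simulations show that the success of a criterion depends on the sample size (Preacher, Zhang, Kim, & Mels, 2013).

Huang (2017) described the end point of this process in structural equation modeling (SEM). With $P$ fixed and $N\to\infty$, AIC and BIC select a model with the smallest population discrepancy, and the RMSEA selects one with the smallest discrepancy per degree of freedom. Nguyen and Hirose (2026) proved consistency of BIC for the pseudo-true number of factors, also with $P$ fixed. These limits need not be the major factor model, and Huang observed that the criteria can behave quite differently at moderate $N$. It remains to be explained at which sample sizes each criterion finds the major factors.

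High-dimensional theory answers related questions for procedures computed from principal components. Bai, Choi, and Fujikoshi (2018) obtained consistency conditions for AIC and BIC when the unique variances are equal, and Morimoto, Hung, and Huang (2026) unified such conditions for a family of eigenvalue criteria. Other estimators of this kind are due to Bai and Ng (2002) and Onatski (2010). Maximum likelihood (ML) factor analysis is harder because it also optimizes over $P$ unique variances. Bai and Li (2016) studied it with the correct number of factors and with unique variances kept away from zero. Model selection requires the fit of overfactored models, which are singular and often yield Heywood cases (Drton, 2009; Hayashi, Bentler, & Yuan, 2007).

This study has three goals. The first is a finite sample theory of ML model comparison that needs no identification, smoothness, or interior solution. The second is to compute the improvement in fit produced by a superfluous factor when model error is spread evenly over many variables. The third is to use this quantity to determine what the four procedures in Huang (2017) select.

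## 2. Notations and Settings

Let $Y_1,\dots,Y_N$ be centered $P$-dimensional observations with covariance matrix $\Sigma$, and let $S=N^{-1}\sum_nY_nY_n^T$. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\dots\ge\lambda_P(A)$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Put
$$f(x)=x-1-\log x,\qquad f_+(x)=f(\max\{x,1\}),\qquad f(\infty)=\infty .$$
The ML discrepancy between positive definite matrices is
$$\mathcal D(\Sigma_1,A)=\operatorname{tr}(\Sigma_1^{-1}A)-\log\det(\Sigma_1^{-1}A)-P .$$

**Definition 1.** A *model $\alpha$ with at most $k$ factors* consists of the positive definite matrices $\Gamma+\Psi$. Here $\Psi=\operatorname{diag}(\psi)$ ranges over all nonnegative diagonal matrices, and $\Gamma$ ranges over a nonempty set of positive semidefinite matrices of rank at most $k$.

The set of $\Gamma$ is otherwise arbitrary, so confirmatory, bifactor, higher-order, and latent regression models are included. Let $\mathcal D_A(\alpha)$ be the infimum of $\mathcal D(\cdot,A)$ over the model. Write $\hat{\mathcal D}=\mathcal D_S$ and $\mathcal D^*=\mathcal D_\Sigma$.

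The exploratory model, in which $\Gamma$ is unrestricted, is denoted by $k$ itself. It has $|k|=P(k+1)-k(k-1)/2$ parameters and $df(k)=P(P+1)/2-|k|$ degrees of freedom. For candidates $k=0,\dots,K$, consider
$$IC(k)=\hat{\mathcal D}(k)+a_N|k|,\qquad RMSEA(k)=\sqrt{\max\{\hat{\mathcal D}(k)/df(k)-1/N,\,0\}} .$$
AIC has $a_N=2/N$, and BIC has $a_N=(\log N)/N$. Each criterion selects its minimizer. The two-stage rule (RMSEA-2S) selects the smallest $k$ whose RMSEA does not exceed a cutoff $\zeta$.

These procedures are invariant to rescaling the variables. Hence the conditions below need only hold in some units, which the analyst does not have to know.

**Definition 2.** For $b\ge1$, the class $\mathcal C(q,b)$ contains the matrices $A$ with
$$\max_iA_{ii}\le b,\qquad \lambda_P(A)\ge1/b,\qquad \lambda_{q+1}(A)\le b .$$

This is an approximate factor structure in the spirit of Chamberlain and Rothschild (1983). There are $q$ major factors, and the residual covariances may have any pattern as long as their matrix is well conditioned. Exact limits require that the residual structure single out no small group of variables.

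**Definition 3.** Let $P\to\infty$ and $1\le K=o(P)$. Let $\mu$ be a probability measure with mean one and compact support in $(0,\infty)$, and let $\lambda_+$ be its right end point. A sequence $A=A_P$ is *diffuse*, with bulk $\mu$ and spikes $\infty\ge\tau_1\ge\dots\ge\tau_q\ge\lambda_+$, if

1. $A\in\mathcal C(q,b)$ for some fixed $b$, $\lambda_j(A)\to\tau_j$ for $j\le q$, and $\lambda_{q+1}(A)\to\lambda_+$;
2. for all integers $m,n\ge1$, $u^TA^{-n}u\to\int x^{-n}d\mu(x)$ uniformly over unit vectors $u$ with at most $mK$ nonzero coordinates.

We set $\tau_j=\lambda_+$ for $j>q$, and let $q_0$ be the number of infinite spikes. The mean one requirement measures each variable in units of its residual standard deviation.

**Definition 4.** Let $T(\theta)=\int x(\theta-x)^{-1}d\mu(x)$. The *misfit per variable* and the *spurious gain* of $\mu$ are
$$d=\int f\,d\mu,\qquad \gamma=\max\Big\{f(\lambda_+),\ \sup_{\theta>\lambda_+}\big[f(\theta)-f\big(1+1/T(\theta)\big)\big]\Big\}. \tag{1}$$

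Since $T(\theta)\le1/(\theta-\lambda_+)$ and $0\le f'\le1$ on $[1,\infty)$, we have $\gamma\le\lambda_+-1$. The asymptotic selection results use the following conditions.

**Condition A.** $P\to\infty$, $P/N\to c\in[0,1)$, $q$ is fixed, and $q<K=o(P)$.

**Condition B.** $\Sigma$ is diffuse, with bulk $\mu_0$ and spikes $\tau^0_1,\dots,\tau^0_q$. If $\Sigma$ is random, this holds in probability.

**Condition C.** $Y_n=\Sigma^{1/2}X_n$. The entries of the $X_n$ are i.i.d. and independent of $\Sigma$. Their law is fixed, with mean zero, variance one, and a finite moment of some order greater than four. If $c>0$ and $K$ is unbounded, this law is normal or has bounded support.

Under these conditions $S$ is also diffuse in probability (Lemma 3). Its bulk $\mu$ is the Marchenko–Pastur transform of $\mu_0$ with ratio $c$. With $T_0$ denoting the function $T$ for $\mu_0$, its spikes are
$$\tau_j=\inf_{y>\tau_j^0}\,y\{1+cT_0(y)\}, \tag{2}$$
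where an empty infimum is $\infty$. If $c=0$, then $\mu=\mu_0$ and $\tau_j=\tau_j^0$. In Theorems 3 and 4, the symbols $\mu,\lambda_+,\tau_j,d,\gamma$ refer to $S$, and $\sigma^2$ is the variance of $\mu$.

## 3. Main Results

Four theorems are presented, with proofs in the Appendix. The first is deterministic and makes no distributional assumption.

**Theorem 1.** *Let $\Sigma\in\mathcal C(q,b)$ and $\delta=\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|\le1/2$. There is a constant $C$, depending only on $q$ and $b$, with the following properties.*

*(1) For every $k$ and every model $\alpha$ with at most $k$ factors,*
$$\Big|\{\hat{\mathcal D}(\alpha)-\hat{\mathcal D}(q)\}-\{\mathcal D^*(\alpha)-\mathcal D^*(q)\}\Big|\le C\delta\,\big(k+1+|\mathcal D^*(\alpha)-\mathcal D^*(q)|\big).$$

*(2) Let $2q\le P$ and $q<K<P$, and define*
$$\kappa^*=\max_{q<k\le K}\frac{P\{\mathcal D^*(q)-\mathcal D^*(k)\}}{|k|-|q|}.$$
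*If $q>0$, assume $Pa_N<f_+\{\lambda_q(\Sigma)/(3b)\}$. Then $IC$ selects $q$ factors if $Pa_N>\kappa^*+C\delta$, and more than $q$ factors if $Pa_N<\kappa^*-C\delta$.*

For sub-Gaussian observations with $P\le N$, $\delta$ is of order $\sqrt{P/N}$. A single fitted discrepancy typically has a bias of order $P^2/N$. Part (1) shows that this bias cancels in comparisons. Among models with a bounded number of factors and bounded excess misfit, all discrepancy differences are estimated consistently once $\delta\to0$. The models may be non-nested, unidentified, or infinite in number.

Part (2) locates the sample size at which BIC abandons sufficiently strong major factors. This happens when $P(\log N)/N$ falls to $\kappa^*+O(\delta)$, whatever the pattern of the model error. The next theorem evaluates the discrepancy differences. It applies to either $\Sigma$ or $S$.

**Theorem 2.** *Let $A$ be diffuse with bulk $\mu$ and spikes $\tau_j$. Then*

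*(1) $\mathcal D_A(k)-\mathcal D_A(k+1)\to\infty$ for $k<q_0$, and $\mathcal D_A(q_0)/P\to d$;*

*(2) uniformly over $q_0<k\le K$, as $P\to\infty$,*
$$\mathcal D_A(q_0)-\mathcal D_A(k)=\sum_{j=q_0+1}^k\max\{f(\tau_j),\gamma\}+k\cdot o(1).$$

Thus the fitted discrepancy becomes linear in the number of factors, with slope $-\gamma$. The two terms in (1) correspond to two uses of a superfluous factor. It may follow the largest residual principal component. Alternatively, it may attach itself to one variable and depress that variable's unique variance. The limit $\theta\to\infty$ is a Heywood case, and its gain equals the variance of $\mu$.

*Remark 1.* The second term cannot be dropped. If $\mu$ puts equal mass at $1-e$ and $1+e$, with $0<e<1$, then $\gamma\ge e^2>2f(\lambda_+)$. A calculation based on the largest residual eigenvalue then understates the required penalty by more than half.

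**Theorem 3.** *Assume Conditions A–C, and let $\hat k$ be the selected number of factors.*

*(1) Let $Pa_N\to\kappa<\infty$. If $\kappa>\gamma$ and $\kappa\ne f(\tau_j)$ for all $j$, then $IC$ selects $\#\{j:f(\tau_j)>\kappa\}$ factors with probability tending to one. If $\kappa<\gamma$, then $\hat k/K\to1$ in probability.*

*(2) If $\sigma^2>0$, the conclusions of (1) hold for the RMSEA with $\kappa=2d$.*

*(3) The following hold for the RMSEA-2S with probability tending to one. With a fixed cutoff $\zeta>0$, it selects zero factors. If $P\zeta^2\to z<2d-c$, it rejects every candidate. If $P\zeta^2\to z>2d-c$ and $\lambda_{r+1}(\Sigma)=o(P)$ for some $r\le q$, it selects at most $r$ factors.*

Apart from cases of equality, a criterion covered by (1) or (2) recovers the major factors if and only if
$$\gamma<\kappa<f(\tau_q), \tag{3}$$
with the upper bound omitted when $q=0$. The value of $\kappa$ is $2c$ for AIC, $\lim P(\log N)/N$ for BIC, and $2d$ for the RMSEA. A finite $\kappa$ for BIC forces $c=0$. BIC is therefore correct in the asymptotic window
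$$\frac{P}{f(\tau_q^0)}<\frac{N}{\log N}<\frac{P}{\gamma(\mu_0)} .$$
Beyond this window it selects nearly the largest candidate.

*Remark 2.* The required penalty can be estimated. Suppose $K_1=\lfloor K/2\rfloor\ge q$, and put $\hat\gamma=\{\hat{\mathcal D}(K_1)-\hat{\mathcal D}(K)\}/(K-K_1)$. Under Conditions A–C, Theorem 2 gives $\hat\gamma\to\gamma$ in probability. Hence minimizing $\hat{\mathcal D}(k)+(\hat\gamma+\eta)k$, for fixed $\eta>0$, is consistent for $q$ whenever $f(\tau_q)>\gamma+\eta$. This holds however fast $N$ grows. The idea of estimating a penalty from the largest models is the slope heuristic of Birgé and Massart (2007).

Finally, we consider two standard mechanisms of model error. Let $\Lambda$ be a nonrandom $P\times q$ loading matrix with bounded rows. Assume that the projection onto its column space has diagonal entries that are uniformly $o(1/K)$.

* **Minor factors** (after Tucker et al., 1969). Here $\Sigma=\Lambda\Lambda^T+\Omega$ and $\Omega=(1-\nu)I+\sum_{l=1}^Ms_lw_lw_l^T$, with independent $w_l\sim N(0,I/P)$ and $s_l>0$. The measure placing mass $1/P$ at each $s_l$ converges weakly to a finite nonzero measure $\pi$. Also, $\max_ls_l\to\max\operatorname{supp}\pi<\infty$ and $\nu=\int s\,d\pi<1$. We include $\Omega=I$ as the case of no model error.
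* **Adventitious error** (Wu & Browne, 2015). Here $\Sigma=(I+\Lambda\Lambda^T)^{1/2}\Omega(I+\Lambda\Lambda^T)^{1/2}$. The matrix $\Omega$ is inverse Wishart with mean $I$ and $M$ degrees of freedom, and $P/(M-P)\to v\in(0,\infty)$.

**Theorem 4.** *Assume Conditions A and C and either mechanism. Suppose that the $q$ largest eigenvalues of $\Sigma$ converge in probability to constants in $(0,\infty]$. Then*

*(1) Condition B holds, and $\gamma=f(\lambda_+)$;*

*(2) under adventitious error, $\lambda_+=1+c+2v+2\sqrt{(1+v)(c+v)}$, and the same formula holds with $v=0$ when there is no model error;*

*(3) if $0<\sigma^2\le1/2$, then $2d<\gamma$, so the RMSEA selects $\hat k$ with $\hat k/K\to1$ in probability.*

Here $\sigma^2=c+\operatorname{Var}(\mu_0)$. In this range, no distribution $\pi$ of minor factor strengths makes the RMSEA stop at the major factors.

Without model error and with $c>0$, we have $\gamma=c+2f(1+\sqrt c)<2c$. AIC is then consistent whenever $f(\tau_q)>2c$. Thus the phenomenon found by Bai et al. (2018) for principal components also holds for ML factor analysis. Part (2) shows exactly how much adventitious error it withstands.

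## 4. Numerical Illustrations

Table 1 evaluates the limiting formulas at $P=40$, with $c$ replaced by $P/N$. It is not a simulation. The adventitious error has $M=400$, which corresponds to a population RMSEA of about .05. A criterion is predicted to avoid overfactoring when its $\kappa$ exceeds $\gamma$.

**Table 1.** Penalty per factor ($\kappa$) and spurious gain ($\gamma$).

| $N$ | 100 | 200 | 400 | 800 | 1600 | 6400 |
|---|---|---|---|---|---|---|
| $\kappa$, AIC | .800 | .400 | .200 | .100 | .050 | .0125 |
| $\kappa$, BIC | 1.842 | 1.060 | .599 | .334 | .184 | .055 |
| *a. No model error* | | | | | | |
| $\gamma$ | .685 | .355 | .183 | .094 | .048 | .0122 |
| $\kappa$, RMSEA | .468 | .215 | .104 | .051 | .025 | .006 |
| *b. Adventitious error* | | | | | | |
| $\gamma$ | .989 | .643 | .462 | .368 | .319 | .283 |
| $\kappa$, RMSEA | .575 | .322 | .211 | .158 | .132 | .113 |

Without model error, AIC stays just above the threshold. With model error, it is below the threshold throughout, and BIC crosses it between $N=400$ and $N=800$. The RMSEA is below the threshold in both panels.

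For $c=0$ and small $v$, we have $\gamma\approx2v$, while the squared population RMSEA is about $v/P$. The upper end of the BIC window is then approximately $N/\log N=1/(2\,\mathrm{RMSEA}^2)$.

## 5. Discussion

The limit described by Huang (2017) is the last stage of a longer process. Under diffuse model error, BIC first misses weak major factors, then recovers the major factors if $f(\tau_q)>\gamma$, and finally begins to fit the model error. The RMSEA adapts its penalty to the amount of misfit. Under the conditions of Theorem 4(3), however, that penalty is too small. The rule in Remark 2 estimates the required penalty directly.

The results have several limitations. They concern the ML discrepancy and complete data. The constant in Theorem 1 is free of $P$ but is not numerically sharp. The exact thresholds require diffuse error and $K=o(P)$. A few large residual correlations are therefore covered by Theorem 1 but not by Theorem 2. Cases of equality in (3) are not treated, and the accuracy of the limits for short test batteries remains to be studied.

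## Appendix

We first record some facts about ML fitting. Replacing the set of $\Gamma$ by its closure does not change $\mathcal D_A(\alpha)$. Since $\mathcal D(\cdot,A)$ has compact sublevel sets, a minimizer $\hat\Sigma=\Gamma+\Psi$ then exists. With $G=\hat\Sigma^{-1}(\hat\Sigma-A)\hat\Sigma^{-1}$, optimality in $\Psi$ gives
$$G_{ii}\ge0,\qquad \psi_iG_{ii}=0. \tag{A1}$$

Let $\theta_1\ge\theta_2\ge\cdots$ and $u_1,u_2,\dots$ be the eigenvalues and unit eigenvectors of $\Theta=\hat\Sigma^{-1/2}A\hat\Sigma^{-1/2}$. Adding the loading vectors $(\theta_j-1)_+^{1/2}\hat\Sigma^{1/2}u_j$ shows that, if $\alpha$ has at most $k$ factors,
$$\sum_{j\le m}f_+(\theta_j)\le\mathcal D_A(\alpha)-\mathcal D_A(k+m). \tag{A2}$$
Sums of eigenvalues are understood to stop at $P$.

For an exploratory model, $\Gamma=LL^T$ and also $GL=0$. Hence $\hat\Sigma-A=\Psi G\Psi$, $\operatorname{tr}(G\hat\Sigma)=0$, and $L^TA^{-1}L=L^T\hat\Sigma^{-1}L\preceq I$. Therefore
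$$\hat\Sigma_{ii}=A_{ii},\qquad \operatorname{tr}(\hat\Sigma^{-1}A)=P,\qquad LL^T\preceq A. \tag{A3}$$
The span of the first $k+1$ eigenvectors of $A$ contains a unit vector orthogonal to the columns of $L$. Thus $\theta_1\ge\lambda_{k+1}(A)/\max_i\psi_i$, and (A2) and (A3) give
$$\mathcal D_A(k)-\mathcal D_A(k+1)\ge f_+\{\lambda_{k+1}(A)/\max_iA_{ii}\}. \tag{A4}$$

For positive $\psi$, let $\theta_j(\psi)$ be the decreasing eigenvalues of $\Psi^{-1/2}A\Psi^{-1/2}$. Minimizing over $L$ gives the classical profile (Jöreskog, 1967)
$$F_k(A,\psi)=\sum_jf(\theta_j(\psi))-\sum_{j\le k}f_+(\theta_j(\psi)). \tag{A5}$$
Its infimum is $\mathcal D_A(k)$. The infimum is approached by adding a small positive number to each fitted unique variance.

**Lemma 1.** *Let $A\in\mathcal C(q,b)$. Let $H$ be $A$ with its eigenvalues capped at $b$, so that $A=H+BB^T$ with $\operatorname{rank}B\le q$. Put $h_i=H_{ii}$ and $\Sigma_0=BB^T+\operatorname{diag}(h)$. The following hold with $C=C(q,b)$.*

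*(1) $\mathcal D_A(q)\le\mathcal D_H(0)\le\mathcal D_A(l)+C(l+1)$ for all $l\ge0$.*

*(2) Let $\hat\Sigma=\Gamma+\Psi$ be a minimizer for a model $\alpha$ with at most $k$ factors, and put $n=k+1+|\mathcal D_A(\alpha)-\mathcal D_A(q)|$. Then*
$$\sum_i\frac{|\psi_i-h_i|}{\max\{\psi_i,h_i\}}\le Cn,\qquad \|A^{1/2}(\hat\Sigma^{-1}-\Sigma_0^{-1})A^{1/2}\|_*\le Cn .$$

*Proof of Lemma 1.* (1) The discrepancy is twice a Gaussian Kullback–Leibler divergence. It therefore cannot increase when $BB^T$ is added to both arguments, which gives the first inequality.

Now fit $l$ factors to $H$. By (A1),
$$(\hat\Sigma^{-1})_{ii}\ge(\hat\Sigma^{-1}H\hat\Sigma^{-1})_{ii}\ge(\hat\Sigma^{-1})_{ii}^2/b .$$
Also, $\psi_i(\hat\Sigma^{-1})_{ii}\le1$. Hadamard's inequality for $\hat\Sigma^{-1}$ then gives $\det\hat\Sigma\ge\prod_i\max\{\psi_i,1/b\}$. Using (A3),
$$\mathcal D_H(0)-\mathcal D_H(l)=\sum_i\log h_i-\log\det\hat\Sigma\le b\sum_i(h_i-\psi_i)=b\operatorname{tr}(LL^T)\le b^2l .$$

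Next compare $H$ and $A$ at the same $\psi$. Their eigenvalues in (A5) satisfy $\theta^A_{j+q}\le\theta^H_j\le\theta^A_j$. Write $F_k=\sum_{j>k}f_+(\theta_j)+\sum_jf_-(\theta_j)$, where $f_-=f-f_+$ is nonincreasing. Termwise comparison gives
$$F_l(H,\psi)\le F_l(A,\psi)+qf_-\{1/(b\max_i\psi_i)\}.$$
Let $\psi$ approach the unique variances fitted to $A$, which are at most $b$ by (A3). We obtain $\mathcal D_H(l)\le\mathcal D_A(l)+qf(b^{-2})$, and (1) follows.

(2) Put $m=2k+q$. Since $x\le2f_+(x)+2$, (A2) and part (1) imply
$$\sum_{j\le m}\theta_j\le Cn. \tag{A6}$$
Let $W=\hat\Sigma^{-1/2}\Psi^{1/2}$. The matrix $I-WW^T$ lies between $0$ and $I$ and has rank at most $k$. By (A1), $W^T(\Theta-I)W$ has zero diagonal. Consider
$$R=\Psi^{1/2}W^T\Theta W\Psi^{1/2}=(I-\Gamma\hat\Sigma^{-1})A(I-\hat\Sigma^{-1}\Gamma).$$
Then $R_{ii}=\psi_i(W^TW)_{ii}$, and $R-H$ has rank at most $m$.

Let $E=\operatorname{diag}(\max\{\psi_i,h_i\})$. Since $W\Psi^{1/2}E^{-1/2}$ is a contraction, the triangle inequality for the sum of the $m$ largest singular values gives
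$$\|E^{-1/2}(R-H)E^{-1/2}\|_*\le\sum_{j\le m}\theta_j+mb^2\le Cn .$$
The nuclear norm bounds the sum of the absolute diagonal entries. Moreover, the nonnegative numbers $1-(W^TW)_{ii}$ sum to at most $k$. This proves the first bound.

For the second bound, put $\Sigma_1=BB^T+\Gamma+E$, which dominates both $\hat\Sigma$ and $\Sigma_0$. Let $\hat Q,Q_0,Q_1$ be $A^{1/2}(\cdot)^{-1}A^{1/2}$ evaluated at $\hat\Sigma,\Sigma_0,\Sigma_1$. Since $\hat Q\succeq Q_1$ and $Q_0\succeq Q_1$,
$$\|\hat Q-Q_0\|_*\le2\operatorname{tr}(Q_0-Q_1)+(\operatorname{tr}\hat Q-P)+(P-\operatorname{tr}Q_0).$$
We bound the three terms in turn. Because $A\preceq b^2\Sigma_0$,
$$\operatorname{tr}(Q_0-Q_1)\le b^2\operatorname{tr}\{(\Sigma_1-\Sigma_0)\Sigma_1^{-1}\}\le b^2\Big(k+\sum_i\frac{(\psi_i-h_i)_+}{E_{ii}}\Big)\le Cn .$$
Next, $\operatorname{tr}\hat Q-P=\operatorname{tr}\{(\Theta-I)(I-WW^T)\}\le Cn$ by (A6). Finally, $H-\operatorname{diag}(h)$ has zero diagonal and norm at most $b$, while $\Sigma_0^{-1}-\operatorname{diag}(h)^{-1}$ has rank at most $q$ and norm at most $b$. Hence $|\operatorname{tr}Q_0-P|\le qb^2$. □

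*Proof of Theorem 1.* (1) For $0\le t\le1$, the matrix $A_t=\Sigma+t(S-\Sigma)$ belongs to $\mathcal C(q,2b)$, and $\|A_t^{-1/2}(S-\Sigma)A_t^{-1/2}\|\le2\delta$.

The function $\mathcal D_{A_t}(\alpha)+\log\det A_t$ is an infimum of affine functions of $t$ and is finite on a neighborhood of $[0,1]$. It is therefore absolutely continuous on $[0,1]$. Its derivative is almost everywhere $\operatorname{tr}\{\hat\Sigma_{\alpha,t}^{-1}(S-\Sigma)\}$, where $\hat\Sigma_{\alpha,t}$ is a minimizer.

Put $x(t)=\mathcal D_{A_t}(\alpha)-\mathcal D_{A_t}(q)$. Applying Lemma 1(2) to both models gives, almost everywhere,
$$|x'(t)|\le2\delta\,\|A_t^{1/2}(\hat\Sigma_{\alpha,t}^{-1}-\hat\Sigma_{q,t}^{-1})A_t^{1/2}\|_*\le C\delta\{k+1+|x(t)|\}.$$
Gronwall's inequality proves (1).

(2) For $k>q$, Lemma 1(1) gives $0\le\mathcal D^*(q)-\mathcal D^*(k)\le C(k+1)$. Also, $|k|-|q|\ge(k-q)P/4$ and $k+1\le(q+2)(k-q)$. By (1), the sample version of $\kappa^*$ is within $C\delta$ of $\kappa^*$. This decides whether some $k>q$ is preferred to $q$.

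For $k<q$, (A4) gives $\hat{\mathcal D}(k)-\hat{\mathcal D}(k+1)\ge f_+\{\lambda_q(\Sigma)/(3b)\}>Pa_N$. So no such $k$ is selected. □

For the next lemma, let $A$ be diffuse. Enlarge $b$ so that it exceeds $\lambda_+$ and all finite spikes. Choose $\beta\ge2b$ with $f(\beta)\ge\gamma$. Let $\tilde f\le f$ be continuously differentiable, equal to $f$ on $(0,\beta]$, nondecreasing on $[1,\infty)$, and eventually constant. Define $\tilde f_+$ in the same way as $f_+$, and put
$$\Phi(\psi)=\sum_j\tilde f(\theta_j(\psi)),\qquad \vartheta(s)=\sup\big(\{\lambda_+\}\cup\{\theta>\lambda_+:(1-s)(1+T(\theta))>1\}\big),$$
$$\omega(s)=f(1/s)-f(\vartheta(s))+\tilde f(\vartheta(s)),\qquad s>0.$$
By (1), $\gamma=\sup_{0<s\le1}\{f(\vartheta(s))-f(1/s)\}$. Considering $\vartheta(s)\le\beta$ and $\vartheta(s)>\beta$ separately, we get
$$\omega(s)\ge0,\qquad \tilde f(\vartheta(s))-\omega(s)\le\gamma\qquad(s>0). \tag{A7}$$
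The equation defining $\vartheta$ is the usual outlier equation for a finite rank perturbation (Benaych-Georges & Nadakuditi, 2011).

Below, $\epsilon$ denotes any quantity bounded in absolute value by $e(\eta)+o(1)$. Here $e(\eta)\to0$ as $\eta\to0$, and $o(1)$ refers to $P\to\infty$ with $\eta$ and $m$ fixed. The function $e$ does not depend on $m$, and all bounds are uniform in $\psi$, $J$, $j$, and $k$.

**Lemma 2.** *Fix $m$ and $0<\eta<1/2$. Let $\psi\in(0,2b]^P$ satisfy $|\psi_i-1|\le\eta$ outside a set $J$ of at most $mK$ indices. Let $\psi^\circ$ be $\psi$ with the coordinates in $J$ reset to one. Let $z_1\ge z_2\ge\cdots$ list $\tau_1,\dots,\tau_q$, the numbers $\vartheta(\psi_i)$ for $i\in J$, and infinitely many copies of $\lambda_+$. Then*

*(1) $\Phi(\psi)-\Phi(\psi^\circ)=\sum_{i\in J}\omega(\psi_i)+\epsilon\sum_{i\in J}|\psi_i-1|$;*

*(2) $\tilde f_+(\theta_j(\psi))\le\tilde f(z_j)+\epsilon$ for $j\le K$, with equality up to $\epsilon$ if $\psi_i\le1$ on $J$.*

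*Proof of Lemma 2.* Let $V=A^{-1}$ and $Z(\psi)=V^{1/2}\Psi V^{1/2}$. The eigenvalues of $Z(\psi)$ are $1/\theta_j(\psi)$ and lie in $[0,2b^2]$. Resetting the coordinates outside $J$ to one changes $Z$ by at most $b\eta$ in norm. By Definition 3 and polynomial approximation, for continuous $g$,
$$\Big\|g(V)_{JJ}-I\int g(1/x)\,d\mu(x)\Big\|\to0. \tag{A8}$$

We prove (2) first. The function $\tilde f_+(1/x)$ is Lipschitz, so we may take $\psi_i=1$ outside $J$. Lowering a $\psi_i$ can only raise the eigenvalues $\theta_j$. Thus it suffices to treat $\psi_i\le1$ on $J$.

Fix $\theta>\lambda_+$ different from the spikes. Let $U$ have columns $\{\theta(1-\psi_i)\}^{1/2}e_i$, $i\in J$, where $e_i$ is the $i$th coordinate vector. Let $n_-$ count negative eigenvalues. The inertia formula for Schur complements gives
$$\#\{j:\theta_j(\psi)>\theta\}=n_-(\theta I-A-UU^T)=n_-(\theta I-A)+n_-\{I-U^T(\theta I-A)^{-1}U\}.$$
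The first term is eventually $\#\{j:\tau_j>\theta\}$. Since $1/\theta$ stays away from the spectrum of $V$, (A8) gives, in norm,
$$U^T(\theta I-A)^{-1}U=\operatorname{diag}\{(1-\psi_i)(1+T(\theta))\}+o(1).$$
Because $T$ is strictly decreasing, the second term eventually lies between $\#\{i:\vartheta(\psi_i)>\theta+\xi\}$ and $\#\{i:\vartheta(\psi_i)>\theta-\xi\}$, for any fixed $\xi>0$.

Apply this on a fine finite grid above $\lambda_+$, extending to where $\tilde f$ becomes constant. Also, $\theta_K(\psi)\ge\lambda_K(A)\ge\lambda_+-o(1)$, because $K=o(P)$ and the spectral distribution of $A$ tends to $\mu$. Together these facts prove (2).

For (1), let $\phi(x)=\tilde f(1/x)$, which is continuously differentiable on $[0,2b^2]$. Then
$$\partial\Phi/\partial\psi_i=\{V^{1/2}\phi'(Z(\psi))V^{1/2}\}_{ii}. \tag{A9}$$
Approximate $\phi'$ uniformly by polynomials. This shows first that resetting the coordinates outside $J$ to one changes (A9) by $\epsilon$.

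After that reset, a monomial contributes $\{V(\Psi V)^n\}_{ii}$. For $i\in J$, this is a diagonal entry of a polynomial in the blocks $(V^l)_{JJ}$ and the diagonal matrix $(\Psi-I)_{JJ}$. By (A8), the blocks are asymptotically scalar. Hence (A9) equals $\chi(\psi_i)+\epsilon$, where $\chi$ is continuous and depends only on $\mu$ and $\tilde f$. Integration from $\psi^\circ$ to $\psi$ gives (1), with $\int_1^s\chi$ in place of $\omega(s)$.

To identify this integral, apply the same calculation with $J=\{1\}$ and $\psi=(s,1,\dots,1)$ to auxiliary matrices $A'$. Choose them with spectrum in $\operatorname{supp}\mu$ and with spectral measure at $e_1$ tending to $\mu$. From traces and determinants,
$$\sum_jf(\theta_j(\psi))-\sum_jf(\lambda_j(A'))=(1/s-1)A'_{11}+\log s\to f(1/s).$$
By interlacing, only $\theta_1(\psi)$ can exceed $\lambda_+$. The counting argument gives $\max\{\theta_1(\psi),\lambda_+\}\to\vartheta(s)$. Replacing $f$ by $\tilde f$ therefore gives the limit $\omega(s)$. □

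*Proof of Theorem 2.* (1) The first assertion follows from (A4). For large $P$, $A\in\mathcal C(q_0,b)$, and we apply Lemma 1 with $q_0$ in place of $q$. By (A8), $\max_i|h_i-1|\to0$. Hence $\mathcal D_H(0)/P\to-\int\log x\,d\mu=d$, and Lemma 1(1) gives the second assertion.

(2) Let $\Phi_\eta$ be the minimum of $\Phi$ over $[1-\eta,1+\eta]^P$. We show that, for $q_0\le k\le K$,
$$\mathcal D_A(k)=\Phi_\eta-\sum_{j\le k}\max\{\tilde f(\tau_j),\gamma\}+(k+1)\epsilon. \tag{A10}$$
Subtracting this from the same formula at $q_0$, and letting $P\to\infty$ and then $\eta\to0$, proves the theorem.

*Lower bound.* By Lemma 1 and (A3), there is $\psi\in(0,2b]^P$ with
$$F_k(A,\psi)\le\mathcal D_A(k)+1/P,\qquad \sum_i|\psi_i-h_i|\le C(k+1).$$
Put $J=\{i:|\psi_i-1|>\eta\}$. For large $P$, $\sum_{i\in J}|\psi_i-1|\le2C(k+1)$. In particular, $J$ has at most $4CK/\eta$ elements. Since $\tilde f\le f$, (A5) and Lemma 2 give
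$$F_k(A,\psi)\ge\Phi(\psi)-\sum_{j\le k}\tilde f_+(\theta_j(\psi))\ge\Phi_\eta+\sum_{i\in J}\omega(\psi_i)-\sum_{j\le k}\tilde f(z_j)-(k+1)|\epsilon| .$$
Pair each $z_j$ of the form $\vartheta(\psi_i)$ with $\omega(\psi_i)$. By (A7), each pair subtracts at most $\gamma$, and the unpaired terms $\omega(\psi_i)$ are nonnegative. Each copy of $\lambda_+$ also subtracts at most $\gamma$, and each spike is used at most once. This proves the lower bound in (A10).

*Upper bound.* Let $r=\#\{j\le k:\tilde f(\tau_j)\ge\gamma\}$, so that $r\ge q_0$. Choose $s\in(0,1]$ with $\tilde f(\vartheta(s))-\omega(s)\ge\gamma-\eta$. Start from a point attaining $\Phi_\eta$, and set $k-r$ of its coordinates equal to $s$. Call these coordinates $J$ and the result $\psi$.

Since (A9) is bounded, $\Phi(\psi^\circ)\le\Phi_\eta+Ck\eta$. By interlacing, $\theta_{k+1}(\psi)\le\lambda_{q_0+1}(A)/(1-\eta)\le\beta$. Thus $f$ may be replaced by $\tilde f$ in (A5). Lemma 2 now gives
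$$F_k(A,\psi)\le\Phi_\eta-\sum_{j\le r}\tilde f(\tau_j)-(k-r)\{\tilde f(\vartheta(s))-\omega(s)\}+(k+1)|\epsilon|,$$
which is the upper bound in (A10). □

We use four published results for i.i.d. standardized entries with finite fourth moments, $P/N\to c>0$, and bounded nonrandom $\Sigma$ whose spectral distribution tends to $\mu_0$. Write $X=(X_1,\dots,X_N)$.

* **(R1)** If $c<1$, the extreme eigenvalues of $XX^T/N$ tend to $(1\pm\sqrt c)^2$ (Bai & Yin, 1993).
* **(R2)** If the spectral measure of $\Sigma$ at a nonrandom unit vector $u$ tends to $\mu_0$, then that of $S$ at $u$ tends to $\mu$ (Bai, Miao, & Pan, 2007, Theorem 1).
* **(R3)** Suppose the first $q$ eigenvalues of $\Sigma$ tend to $\tau_j^0$, and the next tends to the right end point of $\mu_0$. Then the first $q$ eigenvalues of $S$ have the limits (2), and the next tends to $\lambda_+$. This is the spiked form of the exact separation theorem (Bai & Silverstein, 1999; Bai & Yao, 2012).
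* **(R4)** For $\theta>\lambda_+$ there is $y$ to the right of $\operatorname{supp}\mu_0$ with $\theta=y\{1+cT_0(y)\}$ and $T(\theta)=T_0(y)$. For $\theta<0$ the same holds with $y<0$ (Silverstein & Choi, 1995).

**Lemma 3.** *Under Conditions A–C, $S$ is diffuse in probability, with bulk $\mu$ and spikes (2).*

*Proof of Lemma 3.* By conditioning and passing to subsequences, we may take $\Sigma$ to be nonrandom. If $c=0$, apply (R1) to enlarged matrices with arbitrarily small positive ratios. This gives $\|XX^T/N-I\|\to0$, and the lemma follows.

Let $c>0$. By (R1), $S\in\mathcal C(q,b')$ for a fixed $b'$, with probability tending to one. Capping the eigenvalues of $\Sigma$ at a large constant $\ell$ changes
$$S^{-1}=\Sigma^{-1/2}(XX^T/N)^{-1}\Sigma^{-1/2}$$
by $O(\ell^{-1/2})$ in norm. So it suffices to treat bounded $\Sigma$. The eigenvalue limits then follow from (R3).

Fix $z>1+9\sup_P\|\Sigma\|$. On the convex set $\{\|X\|\le3\sqrt N\}$, the function
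$$X\mapsto u^T(zI-S)^{-1}u=\sup_w\{2w^Tu-z\|w\|^2+w^TSw\}$$
is convex and $O(N^{-1/2})$-Lipschitz. Extend it to all $X$ with these two properties. By (R2), it converges in probability to $\int(z-x)^{-1}d\mu$ along every sequence of sparse unit vectors $u$.

A net of fixed mesh for those vectors has $\exp\{o(P)\}$ points. For normal or bounded entries, Gaussian concentration or Talagrand's convex concentration inequality (Ledoux, 2001) bounds the probability of each fixed deviation from the median by $4\exp(-c'N)$, with $c'>0$. A union bound gives uniform convergence.

If $K$ is bounded, the net has polynomial size. The moment condition gives $\max_{i,n}|X_{in}|\le N^a$ with probability tending to one, for some $a<1/2$. For the truncated entries, Talagrand's bound is $4\exp(-c'N^{1-2a})$, which again suffices.

Thus the Stieltjes transforms converge uniformly in $u$ at all large rational $z$. The spectral measures have a common compact support in $(0,\infty)$, so their negative moments also converge uniformly. □

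We also use the reciprocal $\rho$ of Voiculescu's (1987) $S$-transform. For $\theta>\lambda_+$ or $\theta<0$, put $t=T(\theta)$ and define $\rho$ by
$$\theta=(1+1/t)\rho(t).$$
Expansion in $1/\theta$ shows that $\rho$ extends analytically across zero, with $\rho(0)=1$ and $\rho'(0)=\sigma^2$. It is positive on its domain, an interval $(-1,t_+)$. Direct substitution and (R4) give
$$f(\theta)-f(1+1/t)=\frac{\rho(t)-1}{t}+f(\rho(t))\quad(t>0),\qquad \rho(t)=(1+ct)\rho_0(t), \tag{A11}$$
where $\rho_0$ belongs to $\mu_0$. The first identity yields the Heywood limit $\sigma^2$ as $t\downarrow0$.

We also need the identity (cf. Haagerup & Möller, 2013)
$$d=-\int_{-1}^0\log\rho(t)\,dt. \tag{A12}$$
To verify it, substitute $\theta=-y$. The integral of $\log\{-t/(1+t)\}$ over $(-1,0)$ vanishes, and $\int_0^\infty x(x+y)^{-2}\log y\,dy=\log x$.

*Proof of Theorem 3.* By Lemma 3 and a subsequence argument, Theorem 2 holds for $S$ in probability. Put $g_j=\max\{f(\tau_j),\gamma\}$.

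(1) By Theorem 2(1), no $k<q_0$ is selected. For $q_0\le k\le K$,
$$IC(k)-IC(q_0)=\sum_{j=q_0+1}^k(\kappa-g_j)+(k+1)o_{\mathbb P}(1) \tag{A13}$$
uniformly. If $\kappa>\gamma$, the summands are bounded away from zero. They are negative exactly when $f(\tau_j)>\kappa$, which identifies the minimizer. If $\kappa<\gamma$, then
$$IC(k)-IC(K)\ge(K-k)(\gamma-\kappa)-o_{\mathbb P}(K),$$
so $\hat k/K\to1$.

(2) By (A11) and (A12),
$$d=\int f\,d\mu_0+\sum_{n\ge1}\frac{c^n}{n(n+1)}.$$
Thus $2d>c$ when $\sigma^2>0$. Since $\hat{\mathcal D}(k)\ge\hat{\mathcal D}(K)=Pd+o_{\mathbb P}(P)$, the truncation at zero is eventually inactive. The RMSEA then minimizes $Pd\log\{\hat{\mathcal D}(k)/df(k)\}$. Now
$$\log\{df(q_0)/df(k)\}=2(k-q_0)\{1+o(1)\}/P .$$
By Theorem 2, the increments of this criterion satisfy (A13) with $\kappa=2d$. For $k<q_0$, its excess over the value at $q_0$ diverges. The argument for (1) applies.

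(3) We have $\hat{\mathcal D}(0)=\sum_i\log S_{ii}-\log\det S=O_{\mathbb P}(P)$. Hence $RMSEA(0)\to0$, which proves the first claim. The lower bound on $\hat{\mathcal D}(k)$ used in (2) proves the second.

For the third, it suffices to show $\hat{\mathcal D}(r)\le Pd+o_{\mathbb P}(P)$. If $r\ge q_0$, this follows from Theorem 2. Otherwise, write $S=H+B_1B_1^T+B_2B_2^T$ as in Lemma 1, where $B_1$ contains the $r$ leading columns of $B$. Then $\operatorname{tr}(B_2B_2^T)=o_{\mathbb P}(P)$, and
$$\hat{\mathcal D}(r)\le\mathcal D_{H+B_2B_2^T}(0)\le\mathcal D_H(0)+b\operatorname{tr}(B_2B_2^T)=Pd+o_{\mathbb P}(P).\qquad\square$$

*Proof of Theorem 4.* (1) In both mechanisms, the law of $\Omega$ is orthogonally invariant. By (R1) and (R3), its spectrum stays in a compact subset of $(0,\infty)$. Its spectral distribution tends to a law $\mu_0$ with mean one, and $\lambda_1(\Omega)$ tends to the right end point of $\mu_0$. Moreover,
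$$\lambda_P(\Sigma)\ge\lambda_P(\Omega),\qquad\lambda_{q+1}(\Sigma)\le\lambda_1(\Omega).$$
The diagonal of $\Sigma$ is bounded, and $\Sigma-\Omega$ has bounded rank. This gives part 1 of Definition 3.

Let $U$ be an orthonormal basis for the columns of $\Lambda$. By assumption, $\|U^Tu\|\to0$ uniformly over the sparse unit vectors $u$. Concentration on the sphere, polarization, and the net in Lemma 3 give, uniformly in $u$,
$$u^T\Omega^{-n}u\to\int x^{-n}d\mu_0,\qquad \|U^T\Omega^{-n}u\|\to0 .$$
In both mechanisms, $\Sigma^{-n}-\Omega^{-n}$ is a finite sum of terms $\Omega^{-l}UQ$ with $l\ge0$ and $\|Q\|$ bounded. For minor factors this follows from the Woodbury identity. For adventitious error it holds because $I-(I+\Lambda\Lambda^T)^{-1/2}$ is a contraction with range in the span of $U$. Condition B follows.

We next show that $\rho_0$ is nondecreasing and convex. Without model error, $\rho_0=1$. Under adventitious error, inverting the Marchenko–Pastur law gives $\rho_0(t)=1/(1-vt)$, which has both properties on its domain.

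For minor factors, let $y$ be negative or to the right of $\operatorname{supp}\mu_0$, and put $z=\int(y-x)^{-1}d\mu_0$. The Marchenko–Pastur equation, in the form of Silverstein and Choi (1995), gives $1-sz>0$ on $\operatorname{supp}\pi$ and
$$y=\frac1z+R(z),\qquad R(z)=1-\nu+\int\frac{s}{1-sz}\,d\pi(s).$$
Hence $t=zR(z)$ and $\rho_0(t)=R(z)$. Also, $dt/dz=R+zR'=1-\nu+\int s(1-sz)^{-2}d\pi>0$. Therefore
$$\rho_0'=\frac{R'}{R+zR'}\ge0,\qquad \rho_0''=\frac{RR''-2R'^2}{(R+zR')^3}.$$
With $w=s/(1-sz)$, we have $R\ge\int w\,d\pi$, $R'=\int w^2d\pi$, and $R''=2\int w^3d\pi$. The Cauchy–Schwarz inequality gives $\rho_0''\ge0$.

By (A11), $\rho$ is a product of positive, nondecreasing, convex functions, so it has the same properties. Both $\{\rho(t)-1\}/t$ and $f(\rho(t))$ are then nondecreasing for $t>0$. Thus the supremum in (1) is approached as $\theta\downarrow\lambda_+$, where it is at most $f(\lambda_+)$. Hence $\gamma=f(\lambda_+)$.

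(2) The case $c=v=0$ is immediate. Otherwise, the equation $\theta=(1+1/t)(1+ct)/(1-vt)$ is quadratic in $t$. The right end point of $\mu$ is the larger zero of its discriminant, $(\theta-1-c)^2-4(c+v\theta)$. This zero is the stated value.

(3) Convexity gives $\rho(t)\ge1+\sigma^2t$. Every $\theta>\lambda_+$ therefore satisfies
$$\theta\ge(1+1/t)(1+\sigma^2t)\ge(1+\sigma)^2 .$$
Consequently,
$$\gamma\ge f\{(1+\sigma)^2\}=\sigma^2+2f(1+\sigma)\ge\sigma^2+\frac{\sigma^2}{1+\sigma}.$$
On the other hand, (A12) gives
$$2d\le\sum_{n\ge1}\frac{2\sigma^{2n}}{n(n+1)}\le\sigma^2+\sigma^4 .$$
If $0<\sigma^2\le1/2$, then $\sigma^2(1+\sigma)<1$, so $2d<\gamma$. Theorem 3(2) completes the proof. □
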